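# The Price of Personal Fatigue in Dependent Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a recommender system tire of similar content, and they do so at different speeds. The fatigue-aware Dependent Click Model of Cao, Sun, Shen and Ettl (2020) describes this effect by one discount function that all users share. We determine how far its guarantees extend when each user has her own unknown discount. Let $H$ be the scale of a session's length, $K$ the number of content types, and $\bar K=\min\{K,H\}$. Suppose that the exit probabilities after a click and after a skip are within a constant factor of each other. We show that a list fixed before the session can guarantee exactly a $(1+o(1))\ln\ln\bar K/\ln\bar K$ fraction of the user's optimal reward. If the platform may react to clicks during the session, the minimax loss is only $\Theta(\sqrt{H\log\bar K})$ clicks, with upper and lower bounds that match up to a constant. Both guarantees are attained in polynomial time, and the second persists when item relevance must also be learned.

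## 1 Introduction

Feeds of songs, videos and articles serve users with very different tolerance for repetition. One user is bored by a third cooking video, while another watches thirty. A platform may have accurate relevance scores for its content and still not know which of these users has just arrived.

Cao et al. (2020) model content fatigue by multiplying an item's relevance by a discount $f(h)$, where $h$ counts the items of the same type already shown. Their platform offers each user a list and learns a common $f$ across users. With $N$ items and $T$ users, their regret bounds scale as $\sqrt{NT}$ when $f$ is known and $\sqrt N\,T^{2/3}$ when it is not, up to logarithms and powers of the session length. They name personalization as an open direction. We study the case where the discount itself is personal, so that earlier users reveal nothing about it.

We make three contributions.

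First, we find the exact asymptotic limit of lists. One randomized list earns a $(1-o(1))\ln\ln\bar K/\ln\bar K$ fraction of the optimum for all discounts at once. We construct a population with exponential discounts on which no list does better. This limit applies to every algorithm in the protocol of Cao et al., however much data it has.

Second, we show that a single session suffices to adapt to an arbitrary discount. Our policy loses $O(\sqrt{H\log\bar K})$ clicks, and every policy loses this much on some instance. The bound is independent of $N$ and needs no smoothness of $f$. Existing results for rotting bandits give about $\sqrt{KH}$, which is trivial when $K\ge H$.

Third, we show that the same long-run regret per user is achievable when the relevance scores are unknown.

Section 2 reviews the literature and Section 3 sets up the model. Sections 4, 5 and 6 present the three contributions with proof outlines. Complete proofs are in the Supplementary Material.

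## 2 Related Literature

The Dependent Click Model (DCM) is due to Guo, Liu and Wang (2009), and Katariya et al. (2016) studied its bandit version. Cao and Sun (2019) consider abandonment caused by irrelevant content. Lattimore et al. (2018) give regret bounds for a general class of click models, and Vial et al. (2022) give near-matching bounds for the cascade model. These works compete with one list for the whole population. Our benchmark is the best list for each user.

Within a session, our problem is closest to rested rotting bandits, with types as arms. Heidari, Kearns and Roth (2016) show that unrelated decay curves cost $\Omega(K)$ even without noise. For horizon $n$, Levine, Crammer and Mannor (2017) obtain regret $\tilde O(K^{1/3}n^{2/3})$, and Seznec et al. (2019, 2020) improve this to $O((\sqrt{Kn}+K)\sqrt{\log n})$. These algorithms neither need nor exploit known relevance. Bouneffouf and Féraud (2016) assume a known curve and unknown scales. We treat the reverse case, in which the dependence on $K$ turns out to be logarithmic.

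Our policy borrows three ideas. The minimum of confidence bounds over windows comes from Seznec et al. (2020). The additive threshold resembles the test of Page (1954). Bounding the expected underestimate of an index follows Audibert and Bubeck (2009). The new ingredient is the scheme that shares observations between types. Our regret lower bound uses the method of Assouad (1983).

Brandt et al. (2011) and Raman, Joachims and Shivaswamy (2011) study the benefit of rankings that react to clicks when the user's intent is unknown. Goel and Estrin (2003) build one network that is within a logarithmic factor of optimal for all concave costs. Section 4 uses their device of decomposing a concave function into thresholds.

## 3 Problem Formulation

### 3.1 Setting

A *catalogue* consists of $N$ items, divided into at most $K\ge2$ types. Item $x$ has relevance $u_x\in[0,1]$. A *discount* is a non-increasing function $f:\{0,1,\dots\}\to[0,1]$ with $f(0)=1$.

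A user sees items one at a time, without repeats. She clicks on $x$ with probability $f(h)u_x$, where $h$ is the number of earlier items of its type. She continues with probability $g$ after a click and $q$ after a skip, where $q\le g<1$. Put
$$H=\frac1{1-q},\qquad \kappa=\frac{1-q}{1-g},\qquad \bar K=\min\{K,H\}.$$
We assume $H\ge4$ and regard $\kappa$ as bounded. It lies between 1.1 and 6 in the experiments of Cao et al. The letters $c,C$ denote positive absolute constants.

A *policy* chooses each item after seeing the user's earlier clicks. A *list* is a policy that ignores them. Both may be randomized. Until Section 6, both know everything except $f$. Appending items never reduces the reward, so we assume that all items are eventually offered.

### 3.2 Platform's optimization problem

Let $R(\pi,f)$ be the expected number of clicks under $\pi$, and let $R^*(f)$ be its maximum over lists. The platform wants $R(\pi,f)$ to be close to $R^*(f)$ for every $f$.

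Order the items by decreasing relevance, breaking ties in a fixed way. The *depth* $d_x\ge1$ of an item is its rank within its type. Write
$$\varphi(d)=f(d-1),\qquad \mu_x=u_x\varphi(d_x).$$
Thus $\mu_x$ is the click probability of $x$ when its type is shown in order of depth. Let $z_1^*\ge z_2^*\ge\cdots$ be the sorted values $\mu_x$, padded with zeros, and let $Z_n^*=z_1^*+\dots+z_n^*$.

To analyze a policy, we run it against a user who never leaves. Let $z_n$ be the conditional click probability at step $n$, with $z_n=0$ for $n>N$, and let $Z_n=z_1+\dots+z_n$. Define
$$Q(\pi)=\sum_{n\ge1}q^{n-1}E z_n=(1-q)\sum_{n\ge1}q^{n-1}EZ_n,\qquad Q^*=\sum_{n\ge1}q^{n-1}z_n^*.$$

**Lemma 3.1.** *For every policy $\pi$ and discount $f$:*

*(a) $Z_n\le Z_n^*$ always, and one list attains equality for all $n$.*

*(b) $Q(\pi)\le R(\pi,f)\le\kappa H$.*

*(c) $R^*(f)-R(\pi,f)\le(1-q)\sum_{n\ge1}g^{n-1}\big(E[Z_n^*-Z_n]+\sqrt n\big)$.*

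*(d) If relevance is constant within each type, then $R^*(f)-R(\pi,f)\ge Q^*-Q(\pi)$.*

The list in (a) is the one produced by the offline algorithm of Cao et al.

## 4 Ranking with a Fixed List

In this section, $o(1)$ refers to $\bar K\to\infty$ and is uniform over catalogues and discounts.

### 4.1 Algorithm FA-Merge

Our list interleaves rankings that cap the number of items per type at geometrically spaced values.

> **Algorithm 1 (FA-Merge).**
> 1. Let $J\ge3$ be the least integer with $J^{J-2}\ge\bar K$. Put $m_0=\lceil H/(KJ)\rceil$, $m_j=m_0J^j$ and $\eta=\min\{1,(2\kappa/J)^{1/4}\}$.
> 2. For $0\le j<J$, let queue $j$ hold the items of depth at most $m_j$, in order of relevance.
> 3. Start $\mathbf S_1$ with all items of depth below $m_0$, in order of depth. For $t=1,2,\dots$, append the $t$-th item of each queue unless it is already present.
> 4. Start $\mathbf S_2$ with all items of relevance at least $\eta$, in order of depth.
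> 5. Complete both lists in order of relevance. Offer $\mathbf S_2$ with probability $\eta$ and $\mathbf S_1$ otherwise.

### 4.2 Analysis of Algorithm FA-Merge

**Theorem 4.1.** *For every catalogue and every discount $f$,*
$$R(\text{FA-Merge},f)\ge(1-o(1))\,\frac{\ln\ln\bar K}{\ln\bar K}\,R^*(f).$$

**Proof outline:** Every discount is a mixture of caps. Under a cap, the best $1/J$ of each type in the optimal set keeps $1/J$ of its value, uses $1/J$ of its space, and obeys a cap $J$ times smaller. So the loss from sharing positions among $J$ queues and the loss from rounding the cap do not multiply. The list $\mathbf S_2$ covers users who click often enough to prolong the session. ∎

This guarantee cannot be improved, even in its leading constant.

**Theorem 4.2.** *There are a catalogue and a distribution over exponential discounts $f(h)=e^{-h/\tau}$ such that every randomized list $\mathbf S$ satisfies*
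$$E_f\,R(\mathbf S,f)\le(1+o(1))\,\frac{\ln\ln\bar K}{\ln\bar K}\,E_f\,R^*(f).$$
*Moreover, $R^*(f)\ge H^{1-o(1)}$ for every $f$ in the support.*

**Proof outline:** We build groups of items in which higher relevance is concentrated in fewer types. Each user has one suitable group. She gains little from the lower groups and quickly tires of the higher ones. A position in the list therefore serves essentially one kind of user. ∎

## 5 Learning within a Session

### 5.1 Algorithm FA-Route

To reach a deep item, the platform must first show the shallower items of its type. Doing so tests the discount at every depth on the way. If $k$ types move together, they share the cost of this test. We attach to every item a *route* that organizes this sharing.

**Arrays.** Let $v(k,h)$ be the relevance of the $k$-th best item of depth $h$. It is non-increasing in both arguments. For $i\ge0$, array $i$ has a *cell* $(i,k,h)$ whenever $1\le h<2^{i+1}$ and there are at least $k$ items of depth $\max\{h,2^i\}$. Take the $k$-th best of these items. The cell holds the depth-$h$ item of the same type.

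We call $k$ the row and $h$ the column. Different cells of one array hold different items. The item in cell $(i,k,h)$ has relevance at least
$$w(i,k,h)=v(k,\max\{h,2^i\}),$$
and $w$ is non-increasing in all three arguments.

**Routes.** Let item $s$ have depth $m$, with $2^j\le m<2^{j+1}$. For $h\le m$, let $k_s(h)$ count the items of depth $\max\{h,2^j\}$ that equal or precede $s$ in the relevance order. This count is positive, non-increasing in $h$, and constant for $h\le2^j$. The route of $s$ consists of the cells $(i,k,h)$ with
$$0\le i\le j,\qquad h\le\begin{cases}2^i&\text{if }i<j,\\ m&\text{if }i=j,\end{cases}\qquad k\le k_s(h),$$
in lexicographic order of $(i,h,k)$.

The last cell holds $s$. Every cell on the route has $w\ge u_s$ and $h\le m$. If a cell on the route has $h\ge2$, then the previous item of its type occupies an earlier cell. For $h\le2^i$ this cell is $(i,k,h-1)$. For $h>2^j$, the previous item precedes $s$ in the relevance order, so it lies on the route in column $h-1$.

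**Indices.** The *class* of a cell $(i,k,h)$ on the route of $s$ is the largest power of two $r\le k_s(h)$. Hence $k<2r$. *Strip* $(i,r)$ consists of the first $r$ rows of array $i$, ordered by $(h,k)$. A *window* is a nonempty interval of a strip. If a route cell $e$ lies in array $i$ and has class $r$, then all cells of strip $(i,r)$ that come before $e$ in the order $(h,k)$ are also on the route.

For a window $W$, let $Y(W)$, $U(W)$ and $\mu(W)$ be the sums of the clicks, the relevances and the values $\mu_x$ of its items. Given a parameter $b\ge1$, put
$$\beta_{i,r}=b+\frac{r2^i}{b},\qquad I(s,e)=u_s\min\Big\{1,\ \min_W\frac{Y(W)+\beta_{i,r}}{U(W)}\Big\}.$$
Here $e$ is a cell of class $r$ in array $i$ on the route of $s$, and $W$ ranges over the windows of strip $(i,r)$ that lie strictly before $e$. If $i=0$, if $u_s=0$, or if there is no such window, set $I(s,e)=u_s$.

> **Algorithm 2 (FA-Route).** At each step:
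> 1. For each unshown item $s$, find its *current cell*, the first cell on its route whose item is unshown.
> 2. Let the *index* of $s$ be the minimum of $I(s,e)$ over the route cells $e$ up to and including the current cell.
> 3. Choose an unshown item of largest index as the *target*. Show the item in its current cell and record the feedback.

The algorithm uses only observed clicks, runs in polynomial time, and shows each type in order of depth. Each index is non-increasing over time.

### 5.2 Regret analysis for Algorithm FA-Route

Since each type is shown in order of depth, we may draw independent clicks $y_x\sim\mathrm{Bernoulli}(p_x)$ in advance. In this section $p_x=\mu_x$. For use in Section 6, we prove Lemmas 5.2 and 5.3 under the weaker condition
$$|p_x-\mu_x|\le1/b\quad\text{for all }x.\tag{1}$$

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_A$ be independent and centered, each with values in an interval of length one. Then*
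$$E\max_W\frac{|\sum_{t\in W}\xi_t|^4}{|W|}\le CA,$$
*where $W$ ranges over the nonempty intervals of $\{1,\dots,A\}$.*

**Lemma 5.2.** *For each item $s$ there is a random variable $\delta_s\ge0$ with $E\delta_s\le C/b$ such that the index of $s$ is always at least $\mu_s-\delta_s$.*

**Lemma 5.3.** *Fix $n\le N$. Let $P$ be the first $n$ items shown, and let $\lambda$ be the index of the target at step $n$. Then*
$$E\sum_{x\in P}(\lambda-\mu_x)_+\le C\Big(\frac nb+b\ln(2\min\{K,n\})\Big).$$

**Theorem 5.4.** *For every catalogue, discount, $b\ge1$ and $n\ge1$, FA-Route satisfies*
$$E[Z_n^*-Z_n]\le C\Big(\frac nb+b\ln(2\min\{K,n\})\Big).\tag{2}$$
*With $b=\sqrt{\kappa H/\ln(2\kappa\bar K)}$, it satisfies*
$$R^*(f)-R(\text{FA-Route},f)\le C\kappa^{3/2}\sqrt{H\ln(2\kappa\bar K)}.$$

**Proof outline:** Lemma 5.2 controls good items that are missed. A route meets at most two strips of each size $r2^i$, so the errors along it form a convergent series. Lemma 5.3 controls poor items that are shown. Each class costs only a constant number of bonuses $\beta_{i,r}$, and there are logarithmically many classes. ∎

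### 5.3 Lower bound

**Theorem 5.5.** *For all $K\ge2$, $H\ge4$ and $g\in[q,1)$, there are a catalogue and a distribution over discounts such that every policy $\pi$ satisfies*
$$E_f\,[R^*(f)-R(\pi,f)]\ge c\sqrt{H\ln\bar K}.$$

**Proof outline:** We hide an independent sign in each of $\Theta(\log\bar K)$ dyadic ranges of depth. Each sign decides whether about $H/\log\bar K$ items are worth showing. The whole catalogue holds only twice that many observations of the sign. ∎

**Corollary 5.6.** *For bounded $\kappa$, the minimax regret of one session is $\Theta(\sqrt{H\log\bar K})$. On the population of Theorem 4.2, FA-Route earns a $1-o(1)$ fraction of the optimum, and hence at least $(1-o(1))\ln\bar K/\ln\ln\bar K$ times as much as any list.*

The first claim combines Theorems 5.4 and 5.5. The second follows from Theorem 5.4 because $R^*(f)\ge H^{1-o(1)}$ on that population.

## 6 Learning with Unknown Relevance

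Now let $T$ users arrive with a common unknown relevance vector $\mathbf u$ and arbitrary unknown discounts $f_1,\dots,f_T$. The regret is $\sum_tR^*(f_t)$ minus the expected total number of clicks.

**Theorem 6.1.** *For bounded $\kappa$, a polynomial-time algorithm has regret*
$$O\big(T\sqrt{H\ln\bar K}+NH^2\ln(NH)\big).$$
*Every algorithm has regret at least $cT\sqrt{H\ln\bar K}$ on some instance. Every algorithm that fixes each user's list in advance earns, on some instance, at most a $(1+o(1))\ln\ln\bar K/\ln\bar K$ fraction of $\sum_tR^*(f_t)$. Both negative results hold for all $T$, even if $\mathbf u$ is known.*

**Proof outline:** As in Cao et al., we estimate an item's relevance by placing it first, where no discount applies. We then run FA-Route with the estimates. For the negative results we draw the discounts independently. ∎

## 7 Conclusion

When fatigue is personal, the value of the fatigue-aware DCM depends on whether the platform can react within a session. Fixed lists lose a factor of $(1+o(1))\ln\bar K/\ln\ln\bar K$ in the worst case, and more data does not help. Reacting to clicks reduces the loss to $\Theta(\sqrt{H\log\bar K})$ clicks per user.

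Our bounds are tight for bounded $\kappa$, and we have not determined the dependence on $\kappa$ when it grows. We have also not optimized the one-time cost of learning relevance in Theorem 6.1.

---

# Supplementary Material

### Proof of Lemma 3.1

(a) Suppose that $n_c$ items of type $c$ have been shown. They received the discounts $\varphi(1),\dots,\varphi(n_c)$. By the rearrangement inequality, their click probabilities sum to at most the sum of $\mu_x$ over the best $n_c$ items of that type. Summing over types gives $Z_n\le Z_n^*$. The list $\mathbf S^*$ that sorts by decreasing $\mu_x$, with ties going to the smaller depth, shows each type in order of depth and attains equality.

(b) The user reaches step $n$ with probability between $q^{n-1}$ and $g^{n-1}$, whatever her clicks. Also $\sum_ng^{n-1}=\kappa H$.

(c) Let $Y_n$ count the clicks in the first $n$ steps of the user who never leaves. Put $\rho=g/q$ and $\psi(y)=\sum_{0\le i<y}\rho^i$. Given these clicks, the real user reaches step $n$ with probability $q^{n-1}\rho^{Y_{n-1}}$. Hence
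$$R(\pi,f)=\sum_nq^{n-1}E[\psi(Y_n)-\psi(Y_{n-1})]=(1-q)\sum_nq^{n-1}E\psi(Y_n).\tag{3}$$
Let $Y_n',Z_n'$ belong to an independent run of an optimal list. Since $Y_n'\le n$, part (a) gives
$$\psi(Y_n')-\psi(Y_n)\le\rho^{n-1}(Y_n'-Y_n)_+\le\rho^{n-1}\big(|Y_n'-Z_n'|+(Z_n^*-Z_n)+|Z_n-Y_n|\big).$$
Both $Y_n-Z_n$ and $Y_n'-Z_n'$ are centered martingales with variance at most $n/4$. Take expectations and substitute in (3).

(d) The items of a type are interchangeable, so we label them in the order shown. The policy then adaptively tosses distinct independent coins with biases $\mu_x$.

We claim that the number of heads in $n$ tosses is stochastically dominated by that of the best $n$ coins. Condition on the first coin and its outcome. By induction, the remaining tosses are dominated by the best $n-1$ other coins. Together with the first coin, these form a set of $n$ coins that does not depend on any outcome, and such a set is dominated by the best $n$.

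The function $\psi(y)-y$ is non-decreasing, and $EY_n=EZ_n$. So (3) gives $R(\mathbf S^*,f)-Q^*\ge R(\pi,f)-Q(\pi)$. ∎

### Proof of Theorem 4.1

The definition of $J$ gives $J=(1+o(1))\ln\bar K/\ln\ln\bar K$, so $\eta\to0$. It also gives
$$Jm_{J-1}=m_0J^J\ge m_0J^2\bar K\ge JH.$$
Both $\mathbf S_1$ and $\mathbf S_2$ show each type in order of depth.

**Step 1: shrinking a cap.** Let $\mathrm{Top}(m,n)$ be the largest total relevance of at most $n$ items of depth at most $m$. We claim that
$$\min\{m,n\}\le Jm_j\quad\Longrightarrow\quad \mathrm{Top}(m_j,\lceil n/J\rceil)\ge\mathrm{Top}(m,n)/J.\tag{4}$$
Some set attaining $\mathrm{Top}(m,n)$ consists of the best $n_c\le\min\{m,n\}$ items of each type $c$. Give weight one to the best $\lfloor n_c/J\rfloor$ of them, and give the fractional part of $n_c/J$ to the next. The items of positive weight have depth at most $m_j$. Their total weight is at most $n/J$, and their weighted relevance is at least $\mathrm{Top}(m,n)/J$. This proves (4).

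**Step 2: the value of $\mathbf S_1$.** Put $\Delta=\lfloor H/J\rfloor+J$ and $n_0=\lfloor JH\rfloor$, and let $n\le n_0$. At most $K(m_0-1)\le H/J$ items have depth below $m_0$. So the first $n+\Delta$ positions of $\mathbf S_1$ contain all of them, along with the first $\lceil n/J\rceil$ items of each queue (or the whole queue if it is shorter).

For every $m$, the items of depth at most $m$ in these positions have total relevance at least $\mathrm{Top}(m,n)/J$. This is immediate for $m<m_0$. Otherwise apply (4) with the largest $j<J$ such that $m_j\le m$. Its hypothesis holds because either $m<Jm_j$, or $j=J-1$ and $n\le Jm_j$.

Write $\varphi(d)=\sum_{m=1}^N\alpha_m\mathbf 1\{d\le m\}$ for $d\le N$, with all $\alpha_m\ge0$. Then
$$Z_{n+\Delta}(\mathbf S_1)\ge\frac1J\sum_m\alpha_m\mathrm{Top}(m,n)\ge\frac{Z_n^*}J.$$
So $Z_{n+\Delta}(\mathbf S_1)\ge Z^*_{\min\{n,n_0\}}/J$ for all $n$. Since $z_n^*$ is non-increasing,
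$$Q(\mathbf S_1)\ge\frac{q^\Delta}J\sum_{n\le n_0}q^{n-1}z_n^*\ge\frac{q^\Delta(1-q^{n_0})}J\,Q^*=(1-o(1))\frac{Q^*}J.\tag{5}$$

**Step 3: users who click often.** Suppose that at least $\eta H$ items have $\mu_x\ge\eta$. These items have $u_x\ge\eta$ and $\varphi(d_x)\ge\eta$. Hence each of the first $\lceil\eta H\rceil$ items of $\mathbf S_2$ has click probability at least $\eta^2$. By Lemma 3.1(b), FA-Merge earns at least
$$\eta\cdot\eta^2H(1-e^{-\eta})\ge\frac{\eta^4H}2=\frac{\kappa H}J\ge\frac{R^*(f)}J.$$

**Step 4: all other users.** Now $Z_n^*\le\eta(H+n)$ for all $n$. Let $z_n$ be the click probabilities of an optimal deterministic list. Put $\tilde q=qe^{2\eta/H}$, so that $1-\tilde q\ge(1-4\eta)/H$. Using $\rho-1\le2/H$,
$$R^*(f)=\sum_nq^{n-1}z_n\prod_{k<n}\big(1+(\rho-1)z_k\big)\le e^{2\eta}\sum_n\tilde q^{\,n-1}z_n\le e^{2\eta}\sum_n\tilde q^{\,n-1}z_n^*\le\frac{e^{2\eta}}{1-4\eta}\,Q^*.$$
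The second inequality is summation by parts with Lemma 3.1(a). The third holds because $(1-t)\sum_nt^{n-1}z_n^*$ is non-increasing in $t\in(0,1)$. By (5), FA-Merge earns at least $(1-\eta)Q(\mathbf S_1)\ge(1-o(1))R^*(f)/J$. ∎

### Proof of Theorem 4.2

Let $\bar K$ be large and put
$$a=\lceil\ln\ln\bar K\rceil,\qquad B=\lceil a^4\ln\bar K\rceil,\qquad J=\lfloor\ln\bar K/\ln B\rfloor.$$
Then $J=(1+o(1))\ln\bar K/\ln\ln\bar K$, $B^J\le\bar K$ and $B\ge a^4J$. Let $m_j=\lceil aH/B^J\rceil B^j$, so that $aH\le m_J\le2aH$.

For $1\le j\le J$, group $j$ has $B^{J-j}$ types. Each of them has $m_j$ items of relevance $v_j=a^{j-J-1}$. There are at most $B^J\le K$ types, and every group has $m_J$ items. Let $f_j(h)=e^{-h/(am_j)}$.

A list that starts with group $j$ shows that
$$R^*(f_j)\ge e^{-1/a}(1-e^{-a})\,v_jH=(1-o(1))v_jH.\tag{6}$$
This is $H^{1-o(1)}$, since $v_j\ge a^{-J}$ and $J\ln a=o(\ln H)$.

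Fix a deterministic list $\mathbf S$, and let $i(n)$ be the group at position $n$. Every click probability is at most $1/a$. So the user continues past each item with probability at most $\bar q=q+(1-q)/a$.

Under $f_j$, one type of group $i$ yields at most $v_i\sum_{h\ge0}f_j(h)\le2am_jv_i$ expected clicks. The groups above $j$ therefore yield at most
$$\sum_{i>j}B^{J-i}\,2am_jv_i=2am_Jv_j\sum_{i>j}(a/B)^{i-j}\le\frac{8a^3}B\,v_jH.$$
The remaining groups yield at most $\sum_n\bar q^{\,n-1}v_{i(n)}\mathbf 1\{i(n)\le j\}$. Divide by $v_jH$ and sum over $j$:
$$\sum_{j=1}^J\frac{R(\mathbf S,f_j)}{v_jH}\le\frac1H\sum_n\bar q^{\,n-1}\sum_{j\ge i(n)}a^{i(n)-j}+\frac{8a^3J}B\le\Big(1-\frac1a\Big)^{-2}+\frac8a=1+o(1).$$
By averaging, this also holds for randomized lists. By (6), the same sum with $R^*(f_j)$ in the numerator is at least $(1-o(1))J$. Choosing $f_j$ with probability proportional to $1/v_j$ proves the theorem. ∎

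### Proof of Lemma 5.1

Let $X$ be the maximum in the statement. Fix a power of two $\ell\le A$. Every interval with length in $[\ell,2\ell)$ lies in one of at most $2A/\ell$ blocks of at most $3\ell$ consecutive indices. By Hoeffding's maximal inequality, the largest absolute interval sum in a block has eighth moment at most $C\ell^4$. Hence
$$EX^2\le\sum_\ell\frac{2A}\ell\cdot\frac{C\ell^4}{\ell^2}\le4CA^2.$$
The claim follows from $EX\le\sqrt{EX^2}$. ∎

For the next two proofs, put $\xi(W)=\sum_{x\in W}(y_x-p_x)$. Let $X_{i,r}$ be the maximum of $|\xi(W)|^4/|W|$ over the windows of strip $(i,r)$, or zero if the strip is empty. The strip is a fixed sequence of at most $r2^{i+1}$ distinct items, so $EX_{i,r}\le Cr2^i$.

We use the inequality $(t-\beta)_+\le t^4/\beta^3$ for $t\ge0$. We also use the bounds
$$\sum_A\frac A{(b+A/b)^3}\le\frac4b,\qquad\sum_A\frac{A^2}{(b+A/b)^3}\le4b,\tag{7}$$
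where $A$ runs over the powers of two. Both follow by splitting the sum at $A=b^2$.

### Proof of Lemma 5.2

Let $W$ be a window of strip $(i,r)$ that enters the index of $s$. Its items have depth at most $d_s$ and relevance at least $u_s$. So $\mu(W)\ge\varphi(d_s)U(W)$ and $U(W)\ge u_s|W|$. By (1), $Y(W)\ge\mu(W)-|W|/b-|\xi(W)|$. Therefore
$$u_s\frac{Y(W)+\beta_{i,r}}{U(W)}\ge\mu_s-\frac1b-\frac{(|\xi(W)|-\beta_{i,r})_+}{|W|}\ge\mu_s-\frac1b-\frac{X_{i,r}}{\beta_{i,r}^3}.$$
Also $u_s\ge\mu_s$. We may thus take $\delta_s=1/b+\sum X_{i,r}/\beta_{i,r}^3$, summed over the strips that the route of $s$ uses.

Let $2^j\le d_s<2^{j+1}$, and let $r_0$ be the largest power of two not exceeding $k_s(1)$. The route uses only strips $(i,r_0)$ with $i\le j$ and strips $(j,r)$ with $r\le r_0$. Each value of $r2^i$ occurs at most twice among them. The first bound in (7) gives $E\delta_s\le C/b$. ∎

### Proof of Lemma 5.3

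Indices never increase and the set of unshown items shrinks. So every target of the first $n$ steps had index at least $\lambda$ when it was chosen.

Call a cell *visited with class $r$* if, at one of these steps, it lay on the target's route with class $r$, at or before the current cell. A cell may be visited with several classes. The item in a visited cell belongs to $P$, and every item of $P$ lies in a visited cell.

Define the loss of a cell as
$$\ell(i,k,h)=\big(\lambda-w(i,k,h)\varphi(h)\big)_+\in[0,1].$$
It is non-decreasing in all three arguments, and it is at least $(\lambda-\mu_x)_+$ for the item $x$ in the cell. It suffices to bound the total loss of the visited cells. A visited cell of array 0 has no loss, because $\varphi(1)=1$ and $w\ge u_s\ge\lambda$ for its target $s$.

**Step 1: what a visit certifies.** Put
$$G_{i,r}=\beta_{i,r}+\max_W|Y(W)-\mu(W)|,$$
with the maximum taken over the windows of strip $(i,r)$. Suppose that $e=(i,k,h)$, with $i\ge1$, is visited with class $r$ on the route of $s$. Then $I(s,e)\ge\lambda$.

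Let $\gamma(h')=(\lambda-u_s\varphi(h'))_+$. Every cell of this route in column $h'$ has loss at most $\gamma(h')$. Let $W$ consist of the cells of strip $(i,r)$ that lie before $e$ and whose column has $\gamma>0$. Since $\gamma$ is non-decreasing, $W$ is empty or a window. If it is a window, then $u_s\ge\lambda>0$ and $Y(W)+\beta_{i,r}\ge\lambda U(W)/u_s$. Since $u_x\ge u_s$ on $W$,
$$\sum_{x\in W}\gamma(d_x)\le\sum_{x\in W}\frac{u_x}{u_s}\big(\lambda-u_s\varphi(d_x)\big)=\frac{\lambda U(W)}{u_s}-\mu(W)\le G_{i,r}.$$
In either case, $\gamma$ sums to at most $G_{i,r}$ over the part of the strip before $e$. This part has $r$ cells in each column $h'<h$, and also in column $h$ if $k>r$. We obtain three facts.

- **(i)** $\sum_{h'<h}\ell(i,k,h')\le G_{i,r}/r$.
- **(ii)** If $k>r$, then $\sum_{h'\le h}\ell(i,k,h')\le G_{i,r}/r$.
- **(iii)** If $k\le r$, then strip $(i,r)$ up to and including $e$ has total loss at most $G_{i,r}+1$.

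**Step 2: each class is charged a constant number of times.** Let $\mathcal R$ be the set of classes with which some cell outside array 0 is visited. For $r\in\mathcal R$, let $i(r)$ be the highest array in which this happens, and put $G_r=\max_{1\le i\le i(r)}G_{i,r}$.

For each row $k$ that has a visited cell, let $i_k$ be the highest array with a visited cell in row $k$. Call a visited cell $(i,k,h)$ with $i\ge1$ *old* if $i\le i_k-2$, and *recent* otherwise.

*Old cells.* Suppose that row $k$ has an old cell, and put $t=i_k-1\ge2$. A route that reaches row $k$ of array $i_k$ first passes the cell $(t,k,2^t)$, with some class $r>k/2$. By (i), $\sum_{h<2^t}\ell(t,k,h)\le G_r/r$. For $i\le t-1$, monotonicity of $\ell$ gives
$$\sum_{h<2^{i+1}}\ell(i,k,h)\le\sum_{h<2^{i+1}}\ell(t,k,h)\le2^{i+1-t}\,\frac{G_r}r.$$
So the old cells of row $k$ have total loss at most $2G_r/r$. Each class $r$ is used in this way by fewer than $2r$ rows. All old cells together lose at most $4\sum_{r\in\mathcal R}G_r$.

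*Recent cells visited with class $r$ in rows $k>r$.* There are fewer than $r$ such rows, and each has recent cells in at most two arrays. Apply (ii) to the last such cell in each row and array. The total loss is at most $2G_r$.

*Recent cells visited with class $r$ in rows $k\le r$.* A route that reaches array $i(r)$ with class $r$ has passed rows $1,\dots,r$ of array $i(r)-1$. Hence $i_k\ge i(r)-1$ for all $k\le r$. The cells in question therefore lie in arrays $i(r)-2$, $i(r)-1$ and $i(r)$. Apply (iii) to the last such cell in each array. The total loss is at most $3(G_r+1)$.

Adding the three cases gives
$$\sum_{x\in P}(\lambda-\mu_x)_+\le\sum_{r\in\mathcal R}(9G_r+3).\tag{8}$$

**Step 3: summing over classes.** Let $n_1\ge n_2\ge\cdots$ count the items of $P$ in each type. For $r\in\mathcal R$, rows $1,\dots,r$ of array $i(r)-1$ have been shown through column $2^{i(r)-1}$. They belong to $r$ different types, so $n_k\ge2^{i(r)-1}$ for $k\le r$. Hence $r\le\min\{K,n\}$ and
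$$\sum_{r\in\mathcal R}r2^{i(r)}\le4\sum_{r\in\mathcal R}\ \sum_{r/2<k\le r}n_k\le4n.\tag{9}$$
A window of strip $(i,r)$ has at most $r2^{i+1}$ cells. By (1),
$$|Y(W)-\mu(W)|\le2\beta_{i,r}+|\xi(W)|\le3\beta_{i,r}+\frac{r2^{i+1}X_{i,r}}{\beta_{i,r}^3}.$$
Consequently,
$$G_r\le4b+\frac{4r2^{i(r)}}b+\sum_{i\ge1}\frac{r2^{i+1}X_{i,r}}{\beta_{i,r}^3}.$$
For each fixed $r$, the last sum has expectation at most $Cb$, by the second bound in (7). The set $\mathcal R$ lies in the fixed set of powers of two up to $\min\{K,n\}$, which has at most $\log_2(2\min\{K,n\})$ elements. Substituting in (8) and using (9) proves the lemma. ∎

### Proof of Theorem 5.4

For $n>N$ the left side of (2) is zero, so let $n\le N$. Let $O$ be a fixed set of $n$ items with the largest $\mu_x$, and take $P$ and $\lambda$ from Lemma 5.3. Each $s\in O\setminus P$ had index at most $\lambda$ at step $n$, so $\mu_s-\lambda\le\delta_s$. Since $|O\setminus P|=|P\setminus O|$,
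$$Z_n^*-\sum_{x\in P}\mu_x=\sum_{s\in O\setminus P}(\mu_s-\lambda)+\sum_{x\in P\setminus O}(\lambda-\mu_x)\le\sum_{s\in O}\delta_s+\sum_{x\in P}(\lambda-\mu_x)_+.\tag{10}$$
Lemmas 5.2 and 5.3 now give (2).

The weights $(1-q)g^{n-1}$ in Lemma 3.1(c) equal $\kappa$ times a geometric distribution with mean $\kappa H$. The right side of (2) is concave in $n$. By Jensen's inequality,
$$R^*(f)-R(\text{FA-Route},f)\le C\kappa\Big(\frac{\kappa H}b+b\ln(2\kappa\bar K)+\sqrt{\kappa H}\Big).$$
The stated value of $b$ is at least one and gives the result. ∎

### Proof of Theorem 5.5

**The instance.** Put $J=\max\{1,\lfloor\frac12\log_2\bar K\rfloor\}$. Then $2^J\le K$ and $2^J(J+1)\le4^J\le H$. Define
$$m_0=\Big\lfloor\frac H{2^J(J+1)}\Big\rfloor,\qquad m_j=2^jm_0\ \ (1\le j\le J),\qquad m_{J+1}=m_J+\lceil2H\rceil.$$
Let $D=2^{J-1}m_0$ and $\varepsilon=1/(100\sqrt D)$. Then
$$\frac H{4(J+1)}\le D\le\frac H{2(J+1)}.$$
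Also $\sqrt D\ge2^{(J-1)/2}\ge(J+1)/3$, so $\varepsilon\le1/(32(J+1))$.

Group $j\le J$ has $2^{J-j}$ types, and group $J+1$ has one type. This makes $2^J$ types in all. Each type of group $j$ has $m_j$ items of relevance $v_j=\frac12+\frac j{2J+2}$.

Draw $\sigma$ uniformly from $\{-1,1\}^J$ and put $\sigma_{J+1}=0$. Let $\varphi(d)=1$ for $d\le m_0$, and let
$$\varphi(d)=\frac{1/4+\sigma_j\varepsilon}{v_j}\qquad\text{for }m_{j-1}<d\le m_j,\quad1\le j\le J+1.$$
We call this range of depths *band* $j$, and we keep $\varphi$ constant after the last band. The function $\varphi$ takes values in $[0,1]$. It is non-increasing because
$$\frac{v_{j+1}}{v_j}\ge1+\frac1{2J+2}\ge1+16\varepsilon\ge\frac{1/4+\varepsilon}{1/4-\varepsilon}.$$

**The cost of a wrong sign.** Label the items of each type in the order shown. For $j\le J$, let $\mathcal C_j$ be the items of group $j$ in band $j$. There are $D$ of them, each with $\mu_x=1/4+\sigma_j\varepsilon$.

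Band $J+1$ has $\lceil2H\rceil$ items with $\mu_x=1/4$. The rest of the catalogue has $2D(J+1)\le H$ items. Fix an integer $n\in[H,2H]$, and let $P$ be the first $n$ items shown. Then
$$Z_n^*-Z_n=\sum_{x\notin P}\big(\mu_x-\tfrac14\big)_++\sum_{x\in P}\big(\tfrac14-\mu_x\big)_+\ge\varepsilon\sum_{j=1}^Je_j,$$
where $e_j=|\mathcal C_j\setminus P|$ if $\sigma_j=1$ and $e_j=|\mathcal C_j\cap P|$ otherwise.

**The signs cannot be detected.** The set $P$ is a function of the policy's random seed and the independent clicks $(y_x)$ of all items. Flipping $\sigma_j$ changes only the click probabilities in band $j$, which contains $2^{J-j+1}m_{j-1}=2D$ items. These probabilities lie in $[1/5,3/5]$ and change by at most $4\varepsilon$.

Using $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the two laws of $(y_x)$ is at most $2D\cdot100\varepsilon^2=1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. So flipping $\sigma_j$ changes $E|\mathcal C_j\cap P|$ by at most $D/10$. Averaging over $\sigma$ gives $Ee_j\ge0.45D$, and hence
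$$E[Z_n^*-Z_n]\ge0.45\,\varepsilon DJ\ge\sqrt{HJ}/700.$$

Finally, $Z_n^*\ge Z_n$ for every $n$, and
$$(1-q)\sum_{H\le n\le2H}q^{n-1}\ge q^H(1-q^{H-1})\ge\tfrac18.$$
By Lemma 3.1(d), the expected regret is at least $\sqrt{HJ}/5600$. Since $J\ge\frac14\log_2\bar K$, the theorem follows. ∎

### Proof of Theorem 6.1

Take $b$ from Theorem 5.4, and note that $b^2\le\kappa H$. Place each item first for $\lceil b^2\ln(2NH)\rceil$ users, and let $\hat u_x$ be its click frequency in that position. Each of these users costs at most $\kappa H$, for a total of $O(NH^2\ln(NH))$.

Since $f_t(0)=1$, Hoeffding's inequality shows that $\max_x|\hat u_x-u_x|\le1/b$ with probability at least $1-1/H$. Failure of this event adds at most $\kappa$ to the expected regret of each later user.

Run FA-Route afresh for each later user, with $\hat{\mathbf u}$ in place of $\mathbf u$. Define depths and the values $\mu_x$ from $\hat{\mathbf u}$. On the event above, the true click probabilities $p_x=u_x\varphi(d_x)$ satisfy (1). So (10) and Lemmas 5.2 and 5.3 apply.

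Replacing $\hat{\mathbf u}$ by $\mathbf u$ changes the sum of the first $n$ click probabilities of any ordering by at most $n/b$. By Lemma 3.1(a), it also changes $Z_n^*$ by at most $n/b$. Thus (2) holds for the true relevance with a larger constant. Lemma 3.1(c) then bounds the regret of each later user by $O(\sqrt{H\ln\bar K})$.

For the negative results, reveal $\mathbf u$ and draw $f_1,\dots,f_T$ independently from the distribution of Theorem 5.5 or Theorem 4.2, respectively. The history before user $t$ is independent of $f_t$, so it acts only as a random seed. Apply the corresponding theorem to each user and sum over $t$. The resulting inequality holds on average over the discounts, and therefore for some fixed sequence of them. ∎
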